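# Tuning Accelerated Gradient Descent Requires Brute Force

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of choosing the step size of Nesterov's accelerated method on $\beta$-smooth convex objectives. Existing guarantees for tuning momentum methods treat exponentially many step sizes as distinct, where the exponent grows with the number of iterations $T$. We show that this is unavoidable, even in two dimensions and even for step sizes in $[1/(2\beta),1/\beta]$, all of which have the optimal worst-case rate. On a grid of $e^{\Omega(T)}$ step sizes, *any* subset can be the set for which the method reaches an exact minimizer, while all the others suffer the worst-case error. As a result, tuning to constant accuracy takes $e^{\Theta(T)}$ gradient queries, and learning an $\epsilon$-optimal step size takes $\Theta(T/\epsilon^2)$ sampled tasks. We also determine the trade-off with speed: if the momentum is capped so that the method is $K\ge\log T$ times faster than gradient descent, tuning takes $e^{\Theta(K)}$ queries.

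## 1 Introduction

Step sizes are usually chosen by trial: one runs the optimizer with a few candidates and keeps the one with the best validation loss. This presumes that a trial says something about the candidates that were not tried. In non-convex training the presumption can fail, and chaotic dependence on hyperparameters is well documented (Maclaurin et al., 2015; Metz et al., 2021; Sohl-Dickstein, 2024). For smooth convex objectives and textbook step sizes, one would expect it to hold.

Gupta and Roughgarden (2017) initiated the theory of this problem. They showed that the step size of gradient descent (GD) can be learned from $\tilde O(T/\epsilon^2)$ sampled tasks, for costs normalized to $[0,1]$, by searching a grid. Their grid has size exponential in $T$ in general. It has polynomial size when the step size is at most $2/\beta$, because GD is then non-expansive. They also asked when brute-force search can be avoided in selecting an algorithm.

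Later work added momentum. Jiao et al. (2024) analyze a two-parameter momentum iteration through an exponentially fine grid. Sharma (2025) handles piecewise polynomial objectives by splitting the parameter space into exponentially many pieces. Both give upper bounds only. Finer analyses are available for quadratic objectives (Chen et al., 2020; Wang et al., 2021).

This leaves open the case of the standard optimal method for smooth convex optimization, Nesterov's accelerated gradient method (NAG; Nesterov, 1983). Within the range of step sizes that its convergence theory prescribes, can NAG be tuned as cheaply as GD, or is brute force necessary?

### 1.1 Our Results

We show that brute force is necessary. We consider NAG with its momentum frozen after step $K$. This family includes GD ($K=1$) and standard NAG ($K=T$), and its optimization error is $O(1/(KT))$.

Our first result (Theorem 1) is that performance, as a function of the step size, need not have any structure. Take a uniform grid of up to $e^{cK}$ step sizes in $[1/(2\beta),1/\beta]$ and label each one good or bad. There is a smooth convex function on $\mathbb R^2$ on which every good step size reaches an exact minimizer, and every bad one has error $\Omega(1/(KT))$ throughout the run.

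Our second result (Theorem 6) turns this into lower bounds against all tuning procedures, and provides matching upper bounds. Table 1 gives a summary. For standard NAG the sample complexity $\Theta(T/\epsilon^2)$ is tight in both parameters. When the objective is given explicitly, tuning is NP-hard.

| Method | Objectives | Error | Queries to tune | Tasks to tune |
|---|---|---|---|---|
| GD | smooth convex | $O(1/T)$ | $\mathrm{poly}(T)$ | $O(\log T)$ |
| NAG | convex quadratic | $O(1/T^2)$ | $\mathrm{poly}(T)$ | $O(\log T)$ |
| NAG, frozen at $K\ge\log T$ | smooth convex | $O(1/(KT))$ | $\boldsymbol{e^{\Theta(K)}}$ | $\boldsymbol{\Theta(K)}$ |
| NAG | smooth convex | $O(1/T^2)$ | $\boldsymbol{e^{\Theta(T)}}$ | $\boldsymbol{\Theta(T)}$ |

*Table 1: Complexity of tuning for validation loss, at a small constant accuracy. Our bounds are in bold. The first two rows are the simple baselines explained below.*

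The lower bounds also hold for constant momentum, and when the cost is the training error or the iteration count.

### 1.2 Overview of Main Ideas and Techniques

**Why the baselines are easy.** For GD, non-expansiveness makes the output $O(T)$-Lipschitz in the step size $\eta$. For NAG on a quadratic, the output is a bounded polynomial of degree at most $T$ in $\eta$, so it is $O(T^2)$-Lipschitz by Markov's inequality for polynomials. In both cases a grid of polynomial size suffices.

**Why sensitivity is not enough.** NAG can amplify a perturbation of its initial point exponentially (Yuan and Ma, 2020; Attia and Koren, 2021). This does not by itself make tuning hard, since a landscape with one steep jump is easy to optimize. Those constructions are also built around a single step size and a single pair of runs. We need one function that controls exponentially many runs independently, with step sizes differing by up to a factor of two. The runs must also separate by a constant fraction of the distance to the minimizer.

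**Writing a label and amplifying it.** One coordinate $u$ increases steadily and serves as a clock. After one step it is proportional to $\eta$. A family of tiny bumps can therefore read $\eta$ and, for good step sizes only, give a second coordinate $v$ an exponentially small push.

The iterates then cross $\Theta(K)$ *lenses*. Each lens pushes $v$ towards zero and is followed by a flat gap, in which momentum makes $v$ overshoot. Amplification by alternating curved and flat stretches is the technique of Attia and Koren (2021). Our lenses have three further properties:

- They leave the line $v=0$ invariant, so bad step sizes are not deflected.
- Their force saturates, so they work for all $\eta$ at once.
- The last ones widen geometrically, which allows a constant final separation without violating convexity.

**Why capping the momentum helps.** Once the momentum is constant, the squared distance between two runs can grow only by an amount proportional to their kinetic energy. We show that the total growth available after step $s$ is $O(K/s)$. Hence only the first $O(K/\epsilon^2)$ steps can amplify a tiny difference into one of size $\epsilon$.

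### 1.3 Discussion and Additional Related Work

Our results concern the selection of a step size, and do not say that the objectives are hard to minimize. They also do not rely on very high precision. For any $8\le N\le e^{cK}$, the proofs give lower bounds of $\Omega(N)$ queries and $\Omega(\log N/\epsilon^2)$ tasks from a grid of $N$ candidates, as if the candidates were unrelated algorithms. The universal constants are very poor, so the bounds should be read asymptotically.

Several questions remain. We do not determine the dependence of the query complexity on $\epsilon$ when $K\ll T$, and our upper bounds do not cover constant momentum. Our hard functions have rapidly varying Hessians, so bounds on higher derivatives may make tuning easier. Finally, Attia and Koren (2022) obtain nearly optimal rates together with uniform stability through regularization, and our lower bounds do not apply to such methods.

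## 2 Preliminaries

We normalize the smoothness and the initial distance to one. Let $\mathcal F$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$, in any dimension, that have a $1$-Lipschitz gradient and a minimizer $x^\star$ with $\|x^\star\|\le1$.

### 2.1 Nesterov's Method with Capped Momentum

Fix integers $1\le K\le T$ and a step size $\eta\in[1/2,1]$. From $x_0=y_0=0$, the method iterates
$$x_{t+1}=y_t-\eta\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\gamma_{t+1}(x_{t+1}-x_t),\qquad \gamma_t=\frac{\min\{t,K\}-1}{\min\{t,K\}+2}.$$
Capped schedules of this kind are common in practice (Sutskever et al., 2013). By *constant momentum* we mean the variant with $\gamma_t=\frac{K-1}{K+2}$ for all $t$.

We call $w_t=-\eta\nabla f(y_t)$ the *push* at time $t$. Let $\Gamma(s,r)=\prod_{i=s+1}^r\gamma_i$ and $G(t,s)=\sum_{r=s}^t\Gamma(s,r)$. By induction, $x_{t+1}-x_t=\sum_{s\le t}\Gamma(s,t)w_s$, and therefore
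$$y_{t+1}-y_t=w_t+\sum_{s\le t}\Gamma(s,t+1)w_s,\qquad y_t=\sum_{s<t}G(t,s)w_s.\tag{1}$$
Put $Q(s)=s(s+1)(s+2)$. For both variants, $G(t,s)$ is nondecreasing in $t$, and
$$1\le G(t,s)\le\tfrac{K+2}{3}\le K,\qquad \frac{Q(s)}{Q(r)}\le\Gamma(s,r)\le1\quad(s<r\le K),\qquad \sum_{s\le t}Q(s)=\frac t4\,Q(t+1).\tag{2}$$

### 2.2 Tuning Problems

A *task* is a pair $(f,\ell)$, where $f\in\mathcal F$ and $\ell$ is a $1$-Lipschitz validation loss. The *cost* of $\eta$ is $\ell(x_T(\eta))$. We consider two problems. In both, the algorithm may be randomized and must succeed with probability at least $2/3$.

**Search.** The algorithm knows $\ell$ and may query $(f(x),\nabla f(x))$ at arbitrary points. It must output $\eta\in[1/2,1]$ whose cost is within $\epsilon$ of the best. One trial run uses $T$ queries.

**Learning** (Gupta and Roughgarden, 2017). The algorithm sees $m$ i.i.d. tasks in full, drawn from an unknown distribution. It must output $\eta\in[1/2,1]$ whose expected cost is within $\epsilon$ of the best.

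## 3 The Step-Size Landscape of NAG

Partition $[1/2,1]$ into $N$ consecutive intervals $I_1,\dots,I_N$ of equal length, with midpoints $\eta_1,\dots,\eta_N$. Write $v(x)$ for the second coordinate of $x\in\mathbb R^2$.

**Theorem 1.** *There are universal constants $a,c,K_0>0$ such that the following holds, for capped as well as constant momentum. Let $T\ge K\ge K_0$ and $N\le e^{cK}$. There are functions $f_\sigma\in\mathcal F$ on $\mathbb R^2$, indexed by $\sigma\in[0,1]^N$, such that:*

1. *If $\sigma_j=1$ and $\eta=\eta_j$, then $x_t$ minimizes $f_\sigma$ for all $K/2\le t\le T$, and $v(x_T)\ge2a$.*
2. *If $\sigma_j=0$ and $\eta\in I_j$, then $f_\sigma(x_t)-\min f_\sigma\ge c/(KT)$ and $v(x_t)\le a$ for all $t\le T$.*
3. *For $\eta\in I_j$, the iterates depend on $\sigma$ only through $\sigma_j$, and do so continuously. Moreover, $|v(x_T)|\le1$.*
4. *For each $x\in\mathbb R^2$ there is an index $j(x)$ such that $(f_\sigma(x),\nabla f_\sigma(x))$ depends on $\sigma$ only through $\sigma_{j(x)}$.*

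In particular, by the intermediate value theorem, the $N$ numbers $v(x_T(\eta_j))$ can be set to arbitrary values in $[a,2a]$.

**Construction.** We build a function with a minimizer of norm at most $50$, and rescale it at the end. Write points as $(u,v)$, and let
$$n=\lfloor K/500\rfloor,\qquad g=1/n^2,\qquad \bar g=(1+\gamma_1)g,\qquad h(u)=\frac g{80}(40-u)_+^2 .$$

We use three fixed $C^2$ functions. The ramp $Z$ equals $0$ for $z\le0$, equals $z^3-z^4/2$ on $[0,1]$, and equals $z-1/2$ for $z\ge1$. Thus $0\le Z'\le1$ and $0\le Z''\le3/2$. The bump $\chi:\mathbb R\to[0,1]$ is piecewise polynomial with rational coefficients and breakpoints, vanishes outside $(0,1)$, and equals $1$ on $[1/3,2/3]$. The step $\chi_+$ agrees with $\chi$ on $(-\infty,1/2]$ and equals $1$ afterwards.

Let $A\ge100$ be the universal integer of Lemma 2 below, and set
$$B=12A^2,\qquad R=16B^2,\qquad D=8B^2R.$$
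Let $\delta>0$ be a rational constant that is sufficiently small in terms of these, and put $\tau=\delta/(4B)$. The constant $K_0$ is chosen last, and is sufficiently large.

Let $M$ be the largest even integer with $M\le n/(6AD)$. For $0\le k\le M$, define widths, positions and strengths by
$$\lambda_k=\frac{3A}n+\frac{2^{k-M}}{4D},\qquad z_{k+1}=z_k+D\lambda_k\ \text{ with } z_1=1,\qquad p_k=\delta R^{k-M}.$$
Then $\lambda_k\le\lambda_{k+1}\le2\lambda_k$ and $z_{M+1}\le2$. The intervals $J_k=[z_k,z_k+\lambda_k]$, for $1\le k\le M$, are disjoint subsets of $[1,2]$. Since $M=\Theta(K)$, we can choose $c$ so that $N\le e^{cK}$ implies
$$N^2n^6\le R^M.\tag{3}$$

The objective is
$$f_\sigma(u,v)=h(u)+\sum_{k\in\{0,1,\dots,M,\infty\}}F_k\,Z\big(b_k(u)+\phi_k(v)\big),$$
with the following terms.

- The *trigger* ($k=0$):
$$F_0=\frac{p_0D\lambda_0}{G(n,1)},\qquad b_0(u)=-1+2\sum_{j=1}^N\sigma_j\,\chi\big(N(2u/\bar g-1)-j+1\big),\qquad\phi_0(v)=-v.$$
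- The *lenses* ($1\le k\le M$):
$$F_k=\frac{gp_k}{\lambda_k},\qquad b_k(u)=-1+2\chi\Big(\frac{u-z_k}{\lambda_k}\Big),\qquad\phi_k(v)=3F_k\,Z\Big(\frac{(-1)^{k-1}v}{3F_k}\Big).$$
- The *target* ($k=\infty$):
$$F_\infty=\frac{\tau}{2KT},\qquad b_\infty(u)=-2+2\chi_+(u-3),\qquad\phi_\infty(v)=\tau-v.$$

Every $\phi_k$ is convex and $1$-Lipschitz, and $0\le\phi_k(v)\le|v|$ for the lenses. The $j$-th bump of the trigger vanishes unless $u/\bar g$ lies in the interior of $I_j$.

**Analysis.** Write $y_t=(u_t,v_t)$. The first lemma says that $u$ is a reliable clock, whatever $v$ does. Its hypothesis does not involve the constants $A,B,R,D,\delta$.

**Lemma 2.** *There is a universal integer $A\ge100$ with the following property. Let $K\ge500$, and suppose that*
$$|\partial_uf(u,v)-h'(u)|\le\tfrac g{20}\,\mathbf 1[0<u<4]\quad\text{for all }(u,v).\tag{4}$$
*Then, for every $\eta\in[1/2,1]$:*

*(a) The sequence $u_t$ is nondecreasing, $u_1=\eta\bar g$, $u_2\ge\bar g$, and $u_{200n}\ge40$.*

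*(b) For each closed interval in $[1,3]$ of length $\lambda\ge A/n$, the number of times $t$ with $u_t$ in the interval is between $n\lambda/A$ and $An\lambda$.*

*(c) If $u_t\in[1,4]$, then $G(t,1)/G(n,1)\in[1/A,A]$. If also $s<t$ and $u_s\ge1$, then*
$$n(u_t-u_s)/A\le G(t,s)\le An(u_t-u_s).$$

The next lemma shows that the curvature of $h$ absorbs the non-convexity of the other terms.

**Lemma 3.** *The function $f_\sigma$ is convex, has a $1$-Lipschitz gradient, and satisfies (4). It is nonnegative, and it vanishes on $X=\{u\ge40,\ \tau\le v\le1\}$.*

We now split the vertical motion according to the term that causes it. Let $V_k(t)$ be the sum over $s<t$ of $G(t,s)$ times the absolute vertical push of term $k$ at time $s$. Each $V_k$ is nondecreasing in $t$.

**Lemma 4.** *For all $t\le T$ we have $|v_t|\le1$. The trigger acts only at time $1$, lens $k$ acts only when $u_t\in J_k$, and the target acts only when $u_t>3$. Moreover,*
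$$v_t=\sum_{k=0}^M(-1)^kV_k(t)+V_\infty(t),$$
*where $V_0(t)\le1000\delta/n$, $\ V_k(t)\le1000Ap_k$ for $1\le k\le M$, and $V_\infty(t)\le\tau/2$.*

The main step is that the lenses amplify the trigger's push to constant size.

**Lemma 5.** *If $\sigma_j=1$ and $\eta=\eta_j$, then $v_t\ge\tau$ for all $200n\le t\le T$.*

Lemmas 2–5 are proved in Appendix A.

**Proof of Theorem 1.** The function $f_\sigma$ and its gradient depend on $\sigma$ only in the strip $\bar g/2<u<\bar g$. There they depend only on the $\sigma_j$ for which $u/\bar g\in I_j$. This gives item 4.

By Lemma 2(a), the only $y_t$ that can lie in the strip is $y_1$, and $u_1/\bar g=\eta$. Hence the run depends only on $\sigma_j$. The dependence is continuous because $\nabla f_\sigma(x)$ is continuous in $(\sigma,x)$. Also $|v(x_T)|\le|v_{T-1}|+\sum_kF_k\le2$, which gives item 3 after the rescaling below.

For item 1, Lemmas 2, 4 and 5 give $y_t\in X$ for $200n\le t\le T$. The gradient vanishes on $X$, so $x_{t+1}=y_t$ at these times. Since $200n+1\le K/2$, we have $x_t\in X$ for $K/2\le t\le T$. In particular, $v(x_T)\ge\tau$.

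For item 2, we have $b_0(u_1)=-1$, so the trigger does not push. A lens gives no vertical push at $v=0$, because $\phi_k'(0)=0$. Thus $v_t=0$ as long as $u_t\le3$, and afterwards only the target pushes vertically. Hence $v_t=V_\infty(t)\le\tau/2$. All vertical pushes are nonnegative, so (1) gives $v(x_t)\le v_t\le\tau/2$. If the first coordinate of $x_t$ is at most $4$, then $f_\sigma(x_t)\ge h(4)\ge g\ge1/(KT)$. Otherwise,
$$f_\sigma(x_t)\ge F_\infty Z(\tau/2)=\frac{\tau Z(\tau/2)}{2KT}.$$

Finally, replace $f_\sigma(x)$ by $f_\sigma(50x)/2500$. This preserves convexity and smoothness, and divides all iterates and minimizers by $50$, so the new function is in $\mathcal F$. The theorem follows with $a=\tau/100$, after decreasing $c$ if necessary. ∎

## 4 The Complexity of Tuning NAG

**Theorem 6.** *There are universal constants $\epsilon_0,K_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $T\ge K\ge K_0$.*

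1. *Search requires $e^{\Omega(K)}$ queries. Grid search succeeds with $T\log(2T)\,e^{O(K/\epsilon^2)}$ queries.*
2. *Learning requires $\Omega(K/\epsilon^2)$ tasks. Empirical cost minimization succeeds with*
$$m=O\Big(\frac{\min\{T,\ K\log^2(1/\epsilon)+\log\log(4T)\}}{\epsilon^2}\Big).$$
3. *If $f$ and $\nabla f$ are given by a polynomial-time program and $K=T$ is given in unary, then finding an $\epsilon_0$-optimal step size is NP-hard.*

*The lower bounds hold in dimension two with a fixed linear validation loss, and also for constant momentum. The upper bounds hold in every dimension and for every $K\ge1$.*

**Construction.** Take $N=\lfloor e^{cK}\rfloor\ge8$, the functions $f_\sigma$ of Theorem 1 with $\sigma\in\{0,1\}^N$, and $\ell(x)=-v(x)$. Let $\epsilon_0=a^2/16$. On $I_j$ the cost equals one of two functions $c_j^0,c_j^1:I_j\to[-1,1]$, according to the value of $\sigma_j$. They satisfy
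$$c_j^0(\eta)\ge-a\ \text{ for all }\eta\in I_j,\qquad c_j^1(\eta_j)\le-2a.\tag{5}$$

For search, we hide one good interval by taking $\sigma$ to be the indicator $e_J$ of a uniformly random $J\in[N]$.

For learning, we first make all intervals equally good on average. Define
$$\psi_j(\pi)=\inf_{\eta\in I_j}\big[(1-\pi)c_j^0(\eta)+\pi c_j^1(\eta)\big],\qquad\pi\in[0,1].$$
This function is concave and $2$-Lipschitz, with $\psi_j(0)\ge-a$ and $\psi_j(1)\le-2a$. So there is $\pi_j\in[a/4,1-a/4]$ with $\psi_j(\pi_j)=-3a/2$. Under $P_0$, let the $\sigma_j$ be independent Bernoulli variables with means $\pi_j$. Let $P_J$ be the same distribution with the mean of $\sigma_J$ raised by $\zeta=4\epsilon/a\le a/4$.

**Analysis.** The upper bounds rest on the following modulus of continuity, proved in Appendix B.

**Lemma 7.** *There is a universal constant $C$ such that the following holds for capped momentum, all $f\in\mathcal F$, all $\eta,\eta'\in[1/2,1]$ and all $\rho\in(0,1]$. We have $\|x_T(\eta)\|\le10$, and $\|x_T(\eta)-x_T(\eta')\|\le\rho$ whenever*
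$$|\eta-\eta'|\le\max\Big\{\frac{\rho}{27\cdot3^T},\ \frac{e^{-CK/\rho^2}}{\log(2T)}\Big\}.$$

**Proof of Theorem 6.**

*Item 1.* By (5), an $\epsilon$-optimal step size for $f_{e_J}$ must lie in $I_J$. Fix the random bits of an algorithm that makes at most $q$ queries, and run it with $\sigma=0$. Mark the indices $j(x)$ of its queries and the index of the interval containing its output.

If $J$ is not marked, then by item 4 of Theorem 1 the algorithm behaves identically on $f_{e_J}$, and so it fails. The success probability is therefore at most $(q+1)/N$, which forces $q\ge2N/3-1$. The upper bound is Lemma 7 with $\rho=\epsilon$.

*Item 2, lower bound.* Under $P_J$, every $\eta\notin I_J$ has expected cost at least $-3a/2$. On the other hand, concavity gives
$$\psi_J(\pi_J+\zeta)\le\psi_J(\pi_J)+\zeta\,\frac{\psi_J(\pi_J)-\psi_J(0)}{\pi_J}\le-\frac{3a}2-2\epsilon.$$
So a successful learner identifies $J$. Bounding the KL divergence by the $\chi^2$ divergence,
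$$\mathrm{KL}(P_J\|P_0)\le\frac{\zeta^2}{\pi_J(1-\pi_J)}\le\frac{128\epsilon^2}{a^3}.$$
For uniform $J$, the mutual information between $J$ and $m$ samples is thus at most $128m\epsilon^2/a^3$. Fano's inequality gives
$$\frac23\le\frac{128m\epsilon^2/a^3+\log2}{\log N}.$$
Since $N\ge8$, we get $m\ge a^3\log N/(384\epsilon^2)$.

*Item 2, upper bound.* Subtracting $\ell(0)$ from each cost does not change the problem. By Lemma 7, the maps $(f,\ell)\mapsto\ell(x_T(\eta))-\ell(0)$ are bounded by $10$. For $\rho\le1$, their sup-norm covering numbers satisfy
$$\log\mathcal N(\rho)=O\big(\min\{T+\log(1/\rho),\ K/\rho^2+\log\log(4T)\}\big).$$
By symmetrization and Dudley's entropy integral (see Wainwright, 2019, Chapters 4–5), for any $\rho_0\in(0,1]$ the expected uniform deviation between empirical and true costs is
$$O\Big(\rho_0+\frac1{\sqrt m}\int_{\rho_0}^{20}\sqrt{\log(2\mathcal N(\rho))}\,d\rho\Big).$$
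Take $\rho_0$ to be a small multiple of $\epsilon$. For the stated $m$, the expected deviation is at most $\epsilon/6$. With probability at least $2/3$ the deviation is then at most $\epsilon/2$, so the empirical minimizer is $\epsilon$-optimal.

*Item 3.* Given a Boolean formula on $k$ variables, take $N=2^k$ and $K=T=O(k)$ large enough for Theorem 1. Let $\sigma_j$ be the value of the formula on the $j$-th assignment. All parameters of the construction are rationals of polynomial bit length. Evaluating $f_\sigma$ and $\nabla f_\sigma$ at a rational point takes one evaluation of the formula and $O(K)$ evaluations of fixed piecewise polynomials. If the formula is satisfiable, then by (5) every $\epsilon_0$-optimal step size lies in an interval whose index is a satisfying assignment. ∎

**Remark (other costs).** The lower bounds use three facts about the cost: it is bounded, on $I_j$ it depends only on $\sigma_j$, and it separates items 1 and 2 of Theorem 1 by a constant. They therefore also apply to the normalized training error $\min\{1,KT(f(x_T)-\min f)\}$, and to the fraction of the $T$ iterations spent before the error falls below $c/(KT)$. For the second fact, note that before rescaling $f_\sigma$ does not depend on $\sigma$ in the half-plane $u>4$, which contains both $x_T$ and this sublevel set.

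## A Proofs for Section 3

### A.1 Proof of Lemma 2

Let $\alpha_t$ be the horizontal push. We have $-h'(u)=\frac g{40}(40-u)_+$, which lies in $[0.9g,g]$ on $[0,4]$. So by (4), whenever $u_t\ge0$,
$$\frac g{100}(40-u_t)_+\le\alpha_t\le2g.$$
By (1) and induction, $u_t$ is nonnegative and nondecreasing. Using (2), for $t<K$ we obtain
$$\frac{(t+4)g}{400}(40-u_t)_+\le u_{t+1}-u_t\le2(t+2)g.\tag{6}$$

*Part (a).* Since $\alpha_0=\eta g$, we have $u_1=\eta\bar g$. Since $\alpha_1\ge0.85\eta g$,
$$u_2-u_1\ge\eta g\,\big(0.85(1+\gamma_2)+\gamma_1\gamma_2\big)\ge\eta g(1+\gamma_1).$$
The last inequality holds both for $(\gamma_1,\gamma_2)=(0,1/4)$ and for $\gamma_1=\gamma_2\ge1/2$. Hence $u_2\ge2u_1\ge\bar g$.

Let $t_1=100n$, and suppose that $u_{t_1}<40$. For $t_1\le t<2t_1$ we have $Q(t+1)\le8Q(t_1+1)$. Keeping only the pushes up to time $t_1$ in (1) gives
$$u_{t+1}-u_t\ge\frac{t_1}{32}\cdot\frac g{100}(40-u_{t_1}).$$
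These $t_1$ increments sum to at least $\frac{10^4}{3200}(40-u_{t_1})$, so $u_{200n}\ge40$.

*Parts (b) and (c).* By (6), $u_t\le gt(t+3)\le4t^2/n^2$ for $t\le K$. So every $t$ with $u_t\in[1,4]$ satisfies $n/2\le t<200n$. For such $t$, (6) gives $u_{t+1}-u_t\ge1/(25n)$. For all $t\le200n$, it gives $u_{t+1}-u_t\le500/n$. Hence an interval of length $\lambda$ in $[1,3]$ is visited between $\lfloor n\lambda/500\rfloor$ and $25n\lambda+1$ times.

For $s<t$ as in (c), the same bounds show that $t-s$ lies between $n(u_t-u_s)/500$ and $25n(u_t-u_s)$. For $s\le r\le t$ we have $1\ge\Gamma(s,r)\ge(s/r)^3\ge400^{-3}$, so
$$400^{-3}(t-s)\le G(t,s)\le2(t-s).$$

Finally, $\Gamma(1,r)$ is nonincreasing in $r$. Thus $G(t,1)$ is nondecreasing in $t$ and $G(t,1)/t$ is nonincreasing, which gives $G(t,1)/G(n,1)\in[1/2,200]$. All claims hold with $A=500\cdot400^3$. ∎

### A.2 Proof of Lemma 3

Put $L_0=N^2n^4$, $L_k=\lambda_k^{-2}$ for $1\le k\le M$, and $L_\infty=1$. There is a constant $C_\chi$, depending only on $\chi$, such that
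$$|b_k'|+|b_k''|+\tfrac32(1+b_k'^2)\le C_\chi L_k\quad\text{for all }k.$$
Since $D\lambda_0\le1\le G(n,1)$, we have $F_0\le\delta R^{-M}$, and (3) gives $F_0L_0\le\delta g$. Also $F_\infty\le\delta g$. For the lenses, $\lambda_k\ge2^{k-M}/(4D)$ and $R\ge16$ give
$$\sum_{k=1}^MF_kL_k=g\sum_{k=1}^M\frac{p_k}{\lambda_k^3}\le\delta g(4D)^3\sum_{i\ge0}(8/R)^i\le2(4D)^3\delta g.$$
So for sufficiently small $\delta$, at every $u$,
$$\sum_kF_k\Big(|b_k'|+|b_k''|+\tfrac32(1+b_k'^2)\Big)\le\frac g{40}.\tag{7}$$
All $b_k'$ and $b_k''$ vanish outside $(0,4)$, so (4) follows.

With $\omega_k=(b_k',\phi_k')$, and with $Z',Z''$ evaluated at $b_k+\phi_k$, the Hessian of term $k$ is
$$F_kZ''\,\omega_k\omega_k^\top+F_kZ'\,\mathrm{diag}(b_k'',\phi_k'').$$
The only contribution that can be negative is $F_kZ'b_k''$, in the $uu$ entry. It vanishes outside $0<u<4$. Inside that range, (7) shows that the sum of these contributions is at least $-g/40=-h''$. So $\nabla^2f_\sigma\succeq0$.

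For the upper bound, (7) and $h''\le g/40$ show that all contributions other than $F_kZ'\phi_k''$ have total norm at most $g/20$. If $\phi_k''(v)\ne0$, then $k$ is a lens and $\phi_k(v)\le|v|\le3F_k\le1$. In that case $Z'\neq0$ forces $u\in J_k$. The $J_k$ are disjoint, so at most one such contribution is nonzero, and it is at most $1/2$. Hence $\nabla^2f_\sigma\preceq I$.

The function $f_\sigma$ is $C^1$ everywhere and $C^2$ off the line $u=40$, so it is convex with a $1$-Lipschitz gradient. Every term is nonnegative and vanishes on $X$. ∎

### A.3 Proof of Lemma 4

The vertical push of term $k$ is $-\eta F_kZ'(b_k+\phi_k)\phi_k'$. Its magnitude is at most $F_k$. When nonzero, it has sign $(-1)^k$ for $k\le M$ and is positive for $k=\infty$. With (1), this gives the decomposition of $v_t$.

We prove the remaining claims by induction on $t$. Suppose that $|v_s|\le1$ for all $s<t$. At these times $b_k+\phi_k\le0$ wherever $b_k$ takes its baseline value, which is $-1$ for $k\le M$ and $-2$ for $k=\infty$. So lens $k$ acts only on $J_k$, and the target acts only when $u_s>3$. The trigger acts only when $\bar g/2<u_s<\bar g$, which by Lemma 2(a) means $s=1$.

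Using $G\le K\le1000n$, $F_0\le\delta g$ and Lemma 2(b), we get
$$V_0(t)\le KF_0\le\frac{1000\delta}n,\qquad V_k(t)\le K\cdot An\lambda_k\cdot F_k\le1000Ap_k,\qquad V_\infty(t)\le KTF_\infty=\frac\tau2.$$
Therefore $|v_t|\le(1001+2000A)\delta\le1$ for sufficiently small $\delta$. ∎

### A.4 Proof of Lemma 5

At time $1$ we have $b_0(u_1)=1$ and $v_1=0$, so the trigger's vertical push is exactly $\eta F_0$. By Lemma 2(c), whenever $u_t\in[1,4]$,
$$\frac{p_0D\lambda_0}{2A}\le V_0(t)\le Ap_0D\lambda_0.\tag{8}$$

At the same times, we claim that
$$V_k(t)\le Bp_k(u_t-z_k)_+\qquad(0\le k\le M).\tag{9}$$
For $k=0$ this follows from (8), since $u_t-z_0\ge D\lambda_0$. For $k\ge1$, there are at most $An\lambda_k$ pushes. Each has size at most $gp_k/\lambda_k$ and weight $G(t,s)\le An(u_t-z_k)$. Multiplying these bounds gives (9).

Call lens $k$ *saturated* if $(-1)^{k-1}v_s\ge3F_k$ whenever $u_s\in J_k$. In that case its vertical push has size $\eta F_k\ge F_k/2$ whenever $u_s$ is in the middle third of $J_k$. This happens at least $n\lambda_k/(3A)$ times. So for a saturated lens and $u_t\in[z_{k+1},4]$,
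$$V_k(t)\ge\frac{n\lambda_k}{3A}\cdot\frac{F_k}2\cdot\frac{n(u_t-z_k-\lambda_k)}A\ge\frac{p_k(u_t-z_k)}B.\tag{10}$$

We show by induction that every lens is saturated. Let $0\le k<M$, assume that lenses $1,\dots,k$ are saturated, and let $u_t\in J_{k+1}$. We bound each term in the decomposition of $v_t$.

- By (8) if $k=0$, and by (10) otherwise, $V_k(t)\ge p_kD\lambda_k/B$.
- For $i<k$ we have $u_t-z_i\le(k-i+2)D\lambda_k$. By (9),
$$\sum_{i<k}V_i(t)\le Bp_kD\lambda_k\sum_{r\ge1}(r+2)R^{-r}\le\frac{4BD}R\,p_k\lambda_k.$$
- By (9), $V_{k+1}(t)\le Bp_{k+1}\lambda_{k+1}\le2BRp_k\lambda_k$.
- The later lenses and the target have not acted yet.

By the choice of $R$ and $D$,
$$(-1)^kv_t\ge p_k\lambda_k\Big(\frac DB-\frac{4BD}R-2BR\Big)=4BR\,p_k\lambda_k.$$
Since $n\lambda_{k+1}\ge3A$,
$$3F_{k+1}=\frac{3p_{k+1}\lambda_{k+1}}{(n\lambda_{k+1})^2}\le Rp_k\lambda_k.$$
So lens $k+1$ is saturated, which completes the induction.

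By Lemma 2, there is a time $t_*<200n$ with $u_{t_*}\in[5/2,3]$. For $t\ge t_*$, (10) and monotonicity give $V_M(t)\ge\delta/(2B)$. Since $M$ is even, Lemma 4 yields
$$v_t\ge\frac\delta{2B}-\frac{2000A\delta}R-\frac{1000\delta}n\ge\frac\delta{4B}=\tau.$$
Here we used $R\ge16000AB$, which holds because $A\ge100$, and $n\ge8000B$, which holds for $K\ge K_0$. ∎

## B Proofs for Section 4

### B.1 Convergence with Capped Momentum

Let $d_t=x_t-x_{t-1}$, $\ e_t=2\eta(f(x_t)-f(x^\star))$, $\ E_t=e_t+\|d_t\|^2$ and $r_t=\|x_t-x^\star\|^2$.

**Lemma 8.** *For $f\in\mathcal F$ we have $r_t\le71$ for all $t$. For $t\ge K$,*
$$E_t\le\frac{91}{Kt}\qquad\text{and}\qquad\sum_{i\ge t}\|d_i\|^2\le\frac{91}t.$$

**Proof.** We use the standard inequality for a gradient step with $\eta\le1$ (Beck and Teboulle, 2009, Lemma 2.3): for every $z$,
$$2\eta\big(f(x_{t+1})-f(z)\big)\le\|y_t-z\|^2-\|x_{t+1}-z\|^2.\tag{11}$$

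Up to time $K$ we follow the usual potential argument. Let $\theta_t=(t+1)/2$ and $\hat x_t=x_{t-1}+\theta_td_t$. For $1\le t<K$, apply (11) with $z=(1-1/\theta_{t+1})x_t+x^\star/\theta_{t+1}$ and multiply by $\theta_{t+1}^2$. Convexity and $\theta_{t+1}(\theta_{t+1}-1)\le\theta_t^2$ show that
$$\theta_t^2e_t+\|\hat x_t-x^\star\|^2$$
is nonincreasing for $1\le t\le K$. At $t=1$ it is at most $1$, by (11) with $z=x^\star$. Since $x_t$ is a convex combination of $x_{t-1}$ and $\hat x_t$, for $1\le t\le K$ we get
$$r_t\le1,\qquad\|d_t\|\le2/\theta_t,\qquad E_t\le20/t^2.$$

For $t\ge K$ the momentum is a constant $\gamma$, and $\kappa=1/(1-\gamma)$ lies in $[K/3,K]$. Taking $z=x_t$ in (11) gives
$$E_{t+1}\le E_t-\|d_t\|^2/\kappa.\tag{12}$$
Next we derive a second-order difference inequality, in the manner of Alvarez and Attouch (2001). For all vectors $p,q$,
$$\|(1+\gamma)p-\gamma q\|^2=(1+\gamma)\|p\|^2-\gamma\|q\|^2+\gamma(1+\gamma)\|p-q\|^2.\tag{13}$$
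Taking $z=x^\star$ in (11) therefore gives
$$r_{t+1}-\gamma r_t+e_{t+1}\le r_t-\gamma r_{t-1}+2\|d_t\|^2.$$
Hence $\Phi_t=r_t-\gamma r_{t-1}+3\kappa E_t$ satisfies
$$\Phi_{t+1}\le\Phi_t-e_{t+1}-\|d_t\|^2.$$

Young's inequality gives $\gamma r_{t-1}\le r_t+\kappa\|d_t\|^2$, so $\Phi_t\ge0$. Also,
$$\Phi_K\le(1-\gamma)+2\|d_K\|+3\kappa E_K\le71/K.$$
It follows that $\sum_{t>K}E_t\le71/K$. Since $E_t$ is nonincreasing for $t\ge K$,
$$tE_t\le KE_K+71/K\le91/K.$$
By (12), $\sum_{i\ge t}\|d_i\|^2\le\kappa E_t\le91/t$. Finally, $r_t\le\gamma r_{t-1}+\Phi_K$ for $t\ge K$, which gives $r_t\le71$ by induction. ∎

### B.2 Proof of Lemma 7

By Lemma 8, $\|x_t-x^\star\|\le9$. Hence $\|x_T\|\le10$ and $\|\nabla f(y_t)\|\le\|y_t-x^\star\|\le27$.

Use primes for the run with step size $\eta'$, and put $\xi=|\eta-\eta'|$ and $\Delta_t=\|x_t-x_t'\|$. The map $y\mapsto y-\eta'\nabla f(y)$ is non-expansive, so
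$$\Delta_{t+1}\le\|y_t-y_t'\|+\xi\|\nabla f(y_t)\|.\tag{14}$$
Thus $\Delta_{t+1}\le2\Delta_t+\Delta_{t-1}+27\xi$, and by induction
$$\Delta_t\le27\cdot3^t\xi.\tag{15}$$
This proves the claim when $\xi\le\rho/(27\cdot3^T)$.

For the second bound, fix an integer $s$ with $K\le s\le T$. Square (14) and apply (13) to $y_t-y_t'$. Since all iterates and gradients are bounded, for $t\ge s$ we get
$$\Delta_{t+1}^2-\gamma\Delta_t^2\le\Delta_t^2-\gamma\Delta_{t-1}^2+4\|d_t\|^2+4\|d_t'\|^2+O\big(\xi\|\nabla f(y_t)\|\big).\tag{16}$$

By Lemma 8, the terms $\|d_t\|^2$ and $\|d_t'\|^2$ sum to $O(1/s)$ over $t\ge s$. For the last term, use $\eta\nabla f(y_t)=\gamma d_t-d_{t+1}$. Cauchy–Schwarz and Lemma 8 give $\sum_{t=i}^{2i-1}\|d_t\|\le10$ for every $i\ge K$. Summing over dyadic blocks,
$$\sum_{t=s}^{T-1}\|\nabla f(y_t)\|=O(\log(2T)).$$

Telescoping (16) shows that for $s<t\le T$,
$$\Delta_t^2\le\gamma\Delta_{t-1}^2+\Lambda,\qquad\text{where}\quad\Lambda=\Delta_s^2+O\big(1/s+\xi\log(2T)\big).$$
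By induction, $\Delta_t^2\le\kappa\Lambda$ for $s\le t\le T$. Together with (15), this gives a universal constant $C_1\ge1$ such that
$$\Delta_T^2\le C_1K\Big(9^s\xi^2+\frac1s+\xi\log(2T)\Big).$$

Now take $s=\lceil3C_1K/\rho^2\rceil$, and suppose that $\xi\le e^{-CK/\rho^2}/\log(2T)$ with $C$ sufficiently large. If $s\le T$, each of the three terms contributes at most $\rho^2/3$. If $s>T$, then (15) gives $\Delta_T\le27\cdot3^s\xi\le\rho$ directly. ∎
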